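# Generalization Bounds For Graph Attention Networks By Folding And Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph attention networks (GATs) are used in multivariate time series forecasting (MTSF) to share information between related series. Zhang, Li & Liu (2024) bounded the Rademacher complexity and the generalization error of GATs whose weights have bounded Frobenius norms. We give an elementary proof of their theorems for every depth. Our complexity bound uses no Ledoux–Talagrand contraction theorem, concentration inequality or exponential moment. It follows from the triangle inequality, a count of pairings, and a short observation about absolute values. The resulting bound is also stronger. For $L$ layers, $K$ heads and at most $N_e$ neighbors, the factor $N_e^LK^{L-1}$ becomes $K^{(L-1)/2}$. As in the original proof, the attention coefficients may vary with the input but stay fixed as the weights vary. A two-node example shows that the original bounds are false without this convention.

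## 1 INTRODUCTION AND BACKGROUNDS

In graph-based MTSF, each series occupies a node and draws on its neighbors to form a forecast. A GAT (Veličković et al., 2017) does this by alternating weighted averages over neighbors with ordinary network layers. Zhang, Li & Liu (2024), henceforth ZLL, studied the empirical Rademacher complexity (ERC) of such models. For inputs of norm at most $B$, weight norms at most $M_1,\dots,M_L$, and $n$ samples, their main theorem bounds the ERC by $\mathcal O(M_cn^{-1/2})$, where

$$M_c=N_e^L\,K^{L-1}\,(L-1)^{1/2}\,B\,M_1\cdots M_L. \tag{1}$$

Their generalization bound is a consequence.

When $K=N_e=1$, this is the theorem of Golowich et al. (2018) for feedforward networks, whose proof is the simplest earlier one we know. It removes the layers one by one inside an exponential moment, using the contraction theorem of Ledoux & Talagrand (1989, 1991) for convex increasing functions. It then applies a bounded-differences inequality and optimizes the exponent. ZLL follow this route and add a second contraction in each layer to remove the attention coefficients. Sellke (2023) and Nakhleh & Nowak (2026) build on the same argument. Among other related results, Lv (2021) and Wang et al. (2026) analyze two-layer graph networks, and Shamir (2026) uses compression to obtain a bound of a different form under additional operator norm constraints.

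Our proof rests on two observations. First, every permitted activation is a combination of $s$ and $|s|$, so no theorem about general Lipschitz maps is needed. The effect of the fold $s\mapsto|s|$ can be read off from $|s|=\max(s,-s)$. Second, if each sample is allowed to be read at its own node, attention becomes a convex combination and costs nothing. A hidden layer then costs a factor $3^{1/p}$ in $L^p$, apart from its natural scale. At $p=2(L-1)$ these factors multiply to $\sqrt3$.

**Table 1: Ingredients of the ERC bound**

| | Golowich et al. (2018) and ZLL | This paper |
|---|---|---|
| Attention (ZLL) | Split over neighbors, then contract | Triangle inequality |
| Activation | Ledoux–Talagrand theorem | $\lvert s\rvert=\max(s,-s)$ |
| Inputs | Mean estimate and concentration | Expand one even power |
| Depth | Optimize an exponential moment | Take $p=2(L-1)$ |

Several ideas are inherited. Induction over layers and normalization of the weight columns come from Neyshabur et al. (2015) and Golowich et al. (2018). The latter also introduced the idea of collecting the per-layer constants inside a rapidly growing function. The decomposition of the activation is standard; see, for example, Truong (2022). For convex test functions our folding lemma is a special case of the Ledoux–Talagrand theorem, whose proof also treats one coordinate at a time, and we claim no priority for the lemma. Counting pairings is the classical proof of Khintchine's inequality. Treating coefficients as sampling probabilities is familiar from work such as Barron & Klusowski (2019).

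The **contributions** of this paper are the following.

- We give a self-contained proof of the ERC bound of about one page (§A), and deduce the generalization bound (§B). Theorems 3.1, 3.2, 4.1 and 4.2 imply the theorems of ZLL with the same numbers.
- We remove the dependence on $N_e$, whose improvement ZLL left as future work, and obtain the optimal power of $K$.
- We show that the convention on attention implicit in ZLL's proof cannot be dropped (§5).

## 2 PRELIMINARIES

### 2.1 The Forecasting Problem And Its Graph

There are $N$ series, indexed by the nodes $[N]=\{1,\dots,N\}$ of a graph. The neighborhood $\mathcal N(i)$ contains $i$, and $N_e=\max_i|\mathcal N(i)|$. An input $\mathbf X\in\mathbb R^{N\times D}$ has rows $\mathbf x_i$ with $\|\mathbf x_i\|\le B$. A label $\mathbf Y\in\mathbb R^{N\times C}$ has rows $\mathbf y_i$.

### 2.2 GATs Model

For $L\ge2$, set $\mathbf Z_{(0)}=\mathbf X$ and

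$$\mathbf Z_{(l)}=\bigoplus_{k=1}^K\sigma\big(\mathbf P_{(l,k)}\mathbf Z_{(l-1)}\mathbf W_{(l,k)}\big)\quad(1\le l<L),\qquad f(\mathbf X)=\mathbf P_{(L)}\mathbf Z_{(L-1)}\mathbf W_{(L)}. \tag{2}$$

Here $\oplus$ places matrices side by side, and the hidden widths are arbitrary. The activation $\sigma$ acts entrywise, is 1-Lipschitz, and satisfies $\sigma(as)=a\sigma(s)$ for $a\ge0$.

**Attention Model.** Each $\mathbf P=\mathbf P(\mathbf X)$ is an $N\times N$ matrix with nonnegative entries and unit row sums. It may be any measurable function of the input, and may differ between layers and heads. It is the same function for all choices of the weights.

This is the setting of ZLL's proof. Their inequalities (29), (39) and (62) treat the attention coefficients as sample-dependent constants and take them outside the supremum over weights. Other readings are examined in §5.

### 2.3 Risk And Rademacher Complexity

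The training set is $(\mathbf X_j,\mathbf Y_j)_{j\in[n]}$. The loss $g:\mathbb R^C\times\mathbb R^C\to[0,1]$ is $L_g$-Lipschitz in its first argument. With $f_i$ denoting row $i$ of $f$, put

$$\ell_f(\mathbf X,\mathbf Y)=\frac1N\sum_{i=1}^Ng(f_i(\mathbf X),\mathbf y_i).$$

Its expectation is $\mathbf E(\ell_f)$ and its training average is $\hat{\mathbf E}_n(\ell_f)$. The ERC of a real-valued class $\mathcal H$ is

$$\mathcal R(\mathcal H)=\frac1n\,\mathbb E\sup_{h\in\mathcal H}\sum_{j=1}^n\epsilon_jh(\mathbf X_j,\mathbf Y_j),$$

where $\epsilon$ is uniform on $\{\pm1\}^n$ and the training set is fixed.

## 3 GENERALIZATION BOUND FOR TWO-LAYER GATS

### 3.1 Notation And Function Class

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_{L^p}=(\mathbb E|\xi|^p)^{1/p}$. Weights are *admissible* if $\|\mathbf W_{(l,k)}\|_F\le M_l$ for all $l<L$ and $k\in[K]$, and every column $\mathbf w^c_{(L)}$ of $\mathbf W_{(L)}$ has norm at most $M_L$. Let $\mathcal F$ be the class of networks (2) with admissible weights. Let $\mathcal F_i^c$ be the class of their output entries $f_i^c$.

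### 3.2 Complexity And Generalization Error

**Theorem 3.1** (ERC, two layers)**.** *Let $L=2$. For every training set, $i\in[N]$ and $c\in[C]$,*

$$\mathcal R(\mathcal F_i^c)\le BM_1M_2\sqrt{3K/n}.$$

**Theorem 3.2** (Generalization error, two layers)**.** *Let $L=2$ and $\delta\in(0,1)$. For an i.i.d. training set, with probability at least $1-\delta$,*

$$\sup_{f\in\mathcal F}\big(\mathbf E(\ell_f)-\hat{\mathbf E}_n(\ell_f)\big)\le6CL_gBM_1M_2\sqrt{\frac Kn}+3\sqrt{\frac{\ln(2/\delta)}{2n}}.$$

ZLL make the same i.i.d. assumption in their §B, and absorb the factor $CL_g$ into $\mathcal O(\cdot)$. Both theorems are special cases of those in the next section.

## 4 EXTENSION TO ANY NUMBER OF LAYERS

Put $\Lambda=K^{(L-1)/2}BM_1\cdots M_L$.

**Theorem 4.1** (ERC, $L$ layers)**.** *For every $L\ge2$, every training set, $i\in[N]$ and $c\in[C]$,*

$$\mathcal R(\mathcal F_i^c)\le\Lambda\sqrt{\frac{3(L-1)}n}\le\sqrt3\,M_c\,n^{-1/2}.$$

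The proof is in §A.

**Theorem 4.2** (Generalization error, $L$ layers)**.** *Let $L\ge2$ and $\delta\in(0,1)$. For an i.i.d. training set, with probability at least $1-\delta$,*

$$\sup_{f\in\mathcal F}\big(\mathbf E(\ell_f)-\hat{\mathbf E}_n(\ell_f)\big)\le6CL_g\Lambda\sqrt{\frac{L-1}n}+3\sqrt{\frac{\ln(2/\delta)}{2n}}.$$

The proof is in §B.

The factor $\Lambda$ in Theorem 4.1 is optimal. Take the ReLU, one unit per head, and scalar features all equal to $B$. Let $\mathbf W_{(1,k)}=M_1$, and let all weights in layer $l\ge2$ equal $M_l/\sqrt K$, with either overall sign in the last layer. These two networks output $\pm\Lambda$. Hence the ERC is at least $\Lambda\,\mathbb E|\sum_j\epsilon_j|/n\ge\Lambda/\sqrt{3n}$, by (8) below.

## 5 THE ROLE OF THE ATTENTION MODEL

There are two natural ways to let attention vary within the class.

The first makes each $\mathbf P$ a free parameter, shared by all inputs, with row $i$ supported on $\mathcal N(i)$. Our proof covers this case with one extra factor $N_e$, which still gives ZLL's bounds (Remark A.2).

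The second recomputes attention from the weights, as in the architecture of Veličković et al. (2017) that ZLL describe. For a scoring function $a$, the first layer then uses

$$[\mathbf P_{(1,k)}]_{iu}\ \propto\ \exp a\big(\mathbf x_i^\top\mathbf W_{(1,k)},\ \mathbf x_u^\top\mathbf W_{(1,k)}\big),\qquad u\in\mathcal N(i). \tag{3}$$

Under this reading the bounds are false.

**Proposition 5.1.** *Let attention be given by (3), with the standard LeakyReLU score and a fixed unit attention vector. For every $n$ there are a two-node, two-layer class with $C=1$ and $M_c=8$, a data distribution, and a 1-Lipschitz loss such that:*

1. *the ERC exceeds $1/10$ on some sample of size $n$;*
2. *$\sup_f(\mathbf E(\ell_f)-\hat{\mathbf E}_n(\ell_f))>1/10$ with probability one.*

*With another fixed scoring function, the same holds with input dimension and hidden width both equal to 2.*

The proof is in §C.

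## 6 DISCUSSION

The proof uses the graph only through the fact that attention rows are probability vectors. It therefore applies to graphs of any size and degree. The factor $\sqrt{L-1}$ comes from the order of the moment, and we do not determine whether it is necessary. Proposition 5.1 shows that a guarantee for attention recomputed from the weights must involve more than $M_c$ and $n$. The sensitivity of the scores to the weights is a natural additional parameter.

# Supplementary Material

## A Proof of Theorems 3.1 and 4.1

For a nonempty bounded set $T\subset\mathbb R^n$, let

$$h_T(\epsilon)=\sup_{t\in T}\langle\epsilon,t\rangle,\qquad |T|=\{(|t_1|,\dots,|t_n|):t\in T\}.$$

**Lemma A.1** (Folding)**.** *For every nondecreasing $\Phi:\mathbb R\to\mathbb R$, we have $\mathbb E\,\Phi(h_{|T|}(\epsilon))\le\mathbb E\,\Phi(h_T(\epsilon))$.*

*Proof.* Since $T$ is arbitrary, it suffices to take the absolute value in one coordinate $j$ and then repeat. Fix the other signs, and put $r(t)=\sum_{j'\ne j}\epsilon_{j'}t_{j'}$ and $U_\pm=\sup_t(r(t)\pm t_j)$. Then

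$$\sup_t\,(r(t)+|t_j|)=\max(U_+,U_-),\qquad\sup_t\,(r(t)-|t_j|)\le\min(U_+,U_-).$$

Apply $\Phi$ and add. The right sides sum to $\Phi(U_+)+\Phi(U_-)$, as required. ∎

Fix the training set and put $m=L-1$. Let $\mathbf z_{l,j}(u)$ be row $u$ of $\mathbf Z_{(l)}(\mathbf X_j)$. A vector $v\in[N]^n$ selects a node for each sample. Define

$$H_l(v)=\sup_{\mathbf W}\Big\|\sum_{j=1}^n\epsilon_j\,\mathbf z_{l,j}(v_j)\Big\|,\qquad A_l=\max_{v\in[N]^n}\|H_l(v)\|_{L^{2m}},$$

where $\mathbf W$ ranges over all admissible weights.

**Step 1: Inputs.** Fix $v$ and write $\mathbf a_j=\mathbf z_{0,j}(v_j)$, so that $\|\mathbf a_j\|\le B$. Then

$$\mathbb E\,H_0(v)^{2m}=\sum_{j_1,\dots,j_{2m}}\mathbb E[\epsilon_{j_1}\cdots\epsilon_{j_{2m}}]\prod_{r=1}^m\langle\mathbf a_{j_{2r-1}},\mathbf a_{j_{2r}}\rangle.$$

Each term is at most $B^{2m}$, and it vanishes unless the $2m$ positions can be split into pairs with equal indices. There are $1\cdot3\cdots(2m-1)\le m^m$ pairings, by the AM–GM inequality. Each allows $n^m$ choices of indices. Thus

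$$A_0\le B\sqrt{mn}. \tag{4}$$

**Step 2: Attention.** Fix $l\le m$, $v\in[N]^n$ and an attention map $\mathbf P$. Let $\bar{\mathbf z}_j$ be row $v_j$ of $\mathbf P(\mathbf X_j)\mathbf Z_{(l)}(\mathbf X_j)$. The numbers $q(u)=\prod_j[\mathbf P(\mathbf X_j)]_{v_ju_j}$ form a probability distribution on $u\in[N]^n$. Its $j$-th marginal is row $v_j$ of $\mathbf P(\mathbf X_j)$, so

$$\sum_j\epsilon_j\bar{\mathbf z}_j=\sum_{u\in[N]^n}q(u)\sum_j\epsilon_j\,\mathbf z_{l,j}(u_j).$$

Since $q$ depends on neither $\mathbf W$ nor $\epsilon$, the triangle inequality gives

$$\bar H:=\sup_{\mathbf W}\Big\|\sum_j\epsilon_j\bar{\mathbf z}_j\Big\|\le\sum_uq(u)H_l(u),\qquad\text{and hence}\qquad\|\bar H\|_{L^{2m}}\le A_l. \tag{5}$$

**Step 3: A hidden layer.** By homogeneity, $\sigma(s)=\alpha s+\beta|s|$, where $\beta\pm\alpha=\sigma(\pm1)$. Therefore $|\alpha|+|\beta|=\max(|\sigma(1)|,|\sigma(-1)|)\le1$.

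Fix $1\le l\le m$, $v\in[N]^n$ and a head $k$. Let $\bar{\mathbf z}_j$ be row $v_j$ of $\mathbf P_{(l,k)}(\mathbf X_j)\mathbf Z_{(l-1)}(\mathbf X_j)$, and put

$$T=\big\{(\langle\mathbf w,\bar{\mathbf z}_j\rangle)_{j\in[n]}:\ \mathbf W\text{ admissible},\ \|\mathbf w\|\le1\big\},$$

$$G_k=\max\{h_T(\epsilon),\ h_{|T|}(\epsilon),\ h_{|T|}(-\epsilon)\}.$$

The set $T$ is bounded, symmetric and contains $0$, so all three entries are nonnegative. Also $h_T=\sup_{\mathbf W}\|\sum_j\epsilon_j\bar{\mathbf z}_j\|$. Bound $G_k^{2m}$ by the sum of the three $2m$-th powers, and note that $-\epsilon$ has the law of $\epsilon$. Lemma A.1 with $\Phi(s)=\max(s,0)^{2m}$, followed by (5), gives

$$\mathbb E\,G_k^{2m}\le3\,\mathbb E\,h_T^{2m}\le3A_{l-1}^{2m}. \tag{6}$$

For every $t\in T$,

$$\Big|\sum_j\epsilon_j\sigma(t_j)\Big|\le|\alpha|\Big|\sum_j\epsilon_jt_j\Big|+|\beta|\Big|\sum_j\epsilon_j|t_j|\Big|\le G_k.$$

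Each column $\mathbf w$ of $\mathbf W_{(l,k)}$ contributes the coordinate $\sum_j\epsilon_j\sigma(\langle\mathbf w,\bar{\mathbf z}_j\rangle)$ to the vector $\sum_j\epsilon_j\mathbf z_{l,j}(v_j)$. By homogeneity, this coordinate has absolute value at most $\|\mathbf w\|G_k$. Summing squares over columns and heads gives $H_l(v)^2\le M_l^2\sum_kG_k^2$. The triangle inequality in $L^m$ and (6) now yield

$$A_l^2\le3^{1/m}KM_l^2A_{l-1}^2. \tag{7}$$

**Step 4: Output.** Apply Step 2 with $l=m$, $\mathbf P=\mathbf P_{(L)}$ and $v=(i,\dots,i)$. Then $f_i^c(\mathbf X_j)=\langle\mathbf w^c_{(L)},\bar{\mathbf z}_j\rangle$. By Cauchy–Schwarz, (5), (7) and (4),

$$n\,\mathcal R(\mathcal F_i^c)\le M_L\,\mathbb E\bar H\le M_LA_m\le\sqrt3\,K^{m/2}M_1\cdots M_L\,A_0\le\Lambda\sqrt{3mn}.$$

Finally, $\Lambda\sqrt m\le M_c$ because $K,N_e\ge1$. ∎

**Remark A.2** (Attention as a free parameter)**.** For the first variant in §5, include the attention matrices in the suprema and in the definition of $T$, and use only constant vectors $v=(i,\dots,i)$. In Step 2, convexity gives $\bar H\le\max_{u\in\mathcal N(i)}H_l(u,\dots,u)$, so $\|\bar H\|_{L^{2m}}\le N_e^{1/(2m)}A_l$. The other steps are unchanged. This factor occurs $L\le2m$ times, so the total loss is at most $N_e$.

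## B Proof of Theorems 3.2 and 4.2

The passage from ERC to generalization error is the standard one. We use the following textbook result (Mohri et al., 2018, Theorem 3.3). For a class $\mathcal H$ of $[0,1]$-valued functions and $n$ i.i.d. samples, with probability at least $1-\delta$,

$$\sup_{h\in\mathcal H}\big(\mathbf E(h)-\hat{\mathbf E}_n(h)\big)\le2\mathcal R(\mathcal H)+3\sqrt{\frac{\ln(2/\delta)}{2n}}.$$

Take $\mathcal H=\{\ell_f:f\in\mathcal F\}$. Split the supremum in $\mathcal R(\mathcal H)$ over the nodes $i$. For each node, apply Lemma B.1 below with $\psi_j(f)=g(f_i(\mathbf X_j),\mathbf y_{ij})$ and $\phi_j(f)=L_gf_i(\mathbf X_j)$, where $\mathbf y_{ij}$ is row $i$ of $\mathbf Y_j$. Then split the supremum over the output coordinates $c$. Theorem 4.1 gives

$$\mathcal R(\mathcal H)\le\frac{\sqrt3L_g}N\sum_{i=1}^N\sum_{c=1}^C\mathcal R(\mathcal F_i^c)\le3CL_g\Lambda\sqrt{\frac{L-1}n},$$

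which proves the theorem. ∎

The lemma is due to Maurer (2016), who obtains the constant $\sqrt2$. We include his argument with a constant that is quicker to verify.

**Lemma B.1.** *Let $\psi_j:\mathcal F\to\mathbb R$ and $\phi_j:\mathcal F\to\mathbb R^C$ be bounded, with $\psi_j(f)-\psi_j(f')\le\|\phi_j(f)-\phi_j(f')\|$ for all $f,f'$. If $\eta_1,\dots,\eta_n$ are independent and uniform on $\{\pm1\}^C$, then*

$$\mathbb E\sup_f\sum_j\epsilon_j\psi_j(f)\le\sqrt3\,\mathbb E\sup_f\sum_j\langle\eta_j,\phi_j(f)\rangle.$$

*Proof.* Let $\xi=\langle\eta,\mathbf u\rangle$ for a uniform sign vector $\eta$. Then $\mathbb E\xi^2=\|\mathbf u\|^2$ and $\mathbb E\xi^4\le3\|\mathbf u\|^4$. Hölder's inequality $\mathbb E\xi^2\le(\mathbb E|\xi|)^{2/3}(\mathbb E\xi^4)^{1/3}$ gives

$$\|\mathbf u\|\le\sqrt3\,\mathbb E|\langle\eta,\mathbf u\rangle|. \tag{8}$$

Hence, for any bounded $r:\mathcal F\to\mathbb R$,

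$$\begin{aligned}
2\,\mathbb E\sup_f\,[r(f)+\epsilon_j\psi_j(f)]&=\sup_{f,f'}\,[r(f)+r(f')+\psi_j(f)-\psi_j(f')]\\
&\le\mathbb E\sup_{f,f'}\big[r(f)+r(f')+\sqrt3\,|\langle\eta_j,\phi_j(f)-\phi_j(f')\rangle|\big]\\
&=2\,\mathbb E\sup_f\big[r(f)+\sqrt3\,\langle\eta_j,\phi_j(f)\rangle\big].
\end{aligned}$$

In the last step, the symmetry between $f$ and $f'$ removes the absolute value, and $-\eta_j$ has the law of $\eta_j$. Apply this for $j=1,\dots,n$ in turn, conditioning on the other signs and taking $r$ to be the sum of the other terms. ∎

## C Proof of Proposition 5.1

Take two adjacent nodes, $K=C=1$, hidden width 2, and the ReLU activation. Use the score $a(\mathbf s,\mathbf t)=\mathrm{LeakyReLU}(t_2)$, which corresponds to the attention vector $(0,0,0,1)$. Let all labels be $0$ and let $g(\hat y,y)=\min(1,|\hat y-y|)$.

Put $d=2n$, and let $\mathbf e_0,\dots,\mathbf e_d$ be the standard basis of $\mathbb R^{d+1}$. Draw $J$ uniformly from $[d]$ and set

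$$\mathbf x_1=0,\qquad\mathbf x_2=\sqrt d\,(\mathbf e_0+\mathbf e_J).$$

Take $B=\sqrt{2d}$, $M_1=\sqrt2$ and $M_2=d^{-1/2}$, so that $M_c=8$. For each $b\in\{\pm1\}^d$, the weights

$$\mathbf W_{(1,1)}=\Big[\mathbf e_0,\ \ d^{-1/2}\sum_{r=1}^db_r\mathbf e_r\Big],\qquad\mathbf W_{(2)}=(M_2,0)^\top$$

are admissible, and $\mathbf x_2^\top\mathbf W_{(1,1)}=(\sqrt d,b_J)$. Both nodes give node 2 the attention

$$\rho(b_J)=\big(1+e^{-\mathrm{LeakyReLU}(b_J)}\big)^{-1},\qquad\text{where }\rho(1)>0.7\text{ and }\rho(-1)\le0.5.$$

The two hidden rows coincide, so the second attention matrix has no effect. Both outputs equal $\rho(b_J)$.

For claim 1, take a sample with distinct indices $J_1,\dots,J_n$ and choose $b_{J_j}=\epsilon_j$. The ERC is at least $(\rho(1)-\rho(-1))/2>1/10$.

For claim 2, take any sample. Set $b_r=-1$ on the observed indices and $b_r=1$ on the rest. The empirical risk is $\rho(-1)$. At least half of the indices are unobserved, so the population risk is at least $(\rho(1)+\rho(-1))/2$. The gap exceeds $1/10$.

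For the last assertion, use the score $a(\mathbf s,\mathbf t)=\sin(\pi t_2/2)$ and take instead

$$\mathbf x_2=(4^d,4^J),\qquad B=\sqrt2\cdot4^d,\qquad M_2=4^{-d},\qquad\mathbf W_{(1,1)}=\operatorname{diag}(1,\theta),\qquad\theta=\sum_{r=1}^db_r4^{-r}.$$

Again $M_c=8$. Since $4^J\theta\in4\mathbb Z+b_J+[-\tfrac13,\tfrac13]$, the score of node 2 has sign $b_J$ and absolute value in $[\sqrt3/2,1]$. The output therefore lies in $(0.7,0.75)$ when $b_J=1$, and in $(0.25,0.3)$ when $b_J=-1$. The same choices of $b$ give an ERC above $0.2$ and a gap above $(0.7+0.25)/2-0.3>1/10$. ∎
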